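\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage{amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem*{question*}{Question}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[Multi-target detection without a band limit]{Multi-target detection with rotations for generic images without a band limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Multi-target detection, autocorrelation analysis, bispectrum, moment invariants, heterogeneity.}

\begin{document}

\begin{abstract}
We study the recovery of a compactly supported planar image from its rotationally averaged third-order autocorrelation. We prove that this invariant determines a generic image up to rotation and translation, among all compactly supported images, with no band limit or smoothness assumption. Here generic means that countably many nonzero polynomials in the moments of the image do not vanish. More generally, for every given $K$, a generic collection of $K$ images is determined by the sum of their invariants. As a consequence, a generic Lipschitz image can be estimated from a noisy measurement containing well-separated, randomly rotated copies at positive density, provided that the pixel grid is refined and the number of copies grows faster than the sixth power of the effective noise level. The sixth power is optimal.
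\end{abstract}

\maketitle

\section{Introduction} \label{intro}

Let $f:\mathbb{R}^2\to\mathbb{R}$ vanish outside the unit disc, and write $f_\phi$ for its rotation by the angle $\phi$. In multi-target detection (MTD) with rotations, one observes
\begin{equation} \label{Meq}
M(x)=\sum_{j=1}^p f_{\phi_j}\Big(\frac{x-x_j}{n}\Big)+\varepsilon(x),
\qquad x\in\{1,\ldots,m\}^2 .
\end{equation}
The angles $\phi_j$ are independent and uniform. The unknown locations $x_j\in\{n+1,\ldots,m-n\}^2$ are at least $4n$ apart, and $\varepsilon$ is independent white Gaussian noise of variance $\sigma^2$. When $\sigma$ is large the copies cannot be located, but averaging over $M$ still gives access to a discretization of
\begin{equation} \label{sf}
s_f(z_1,z_2)=\frac1{2\pi}\int_0^{2\pi}\int_{\mathbb{R}^2}
f_\phi(z)f_\phi(z+z_1)f_\phi(z+z_2)\,dz\,d\phi .
\end{equation}

Bendory, Lan, Marshall, Rukshin and Singer \cite[Theorem 3.2]{source} proved that a one-dimensional analogue of $s_f$ determines every signal whose discrete Fourier transform has no zeros. In two dimensions they recovered band-limited images numerically, and left the extension of their theorem open. We consider this problem without the band limit.

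\begin{question*}
Does $s_f$ determine a typical compactly supported image $f$ up to a rigid motion? If so, does this remain true when the invariants of several unknown images are added together?
\end{question*}

We show that both answers are affirmative. For each $K$, Theorem~\ref{main} provides countably many polynomial non-vanishing conditions on the moments of $f_1,\ldots,f_K$ under which $s_{f_1}+\cdots+s_{f_K}$ determines these images. The conditions hold on a residual set, and almost surely for every non-degenerate Gaussian prior. Nothing is required of the $K$ competing images except integrability and compact support. The theorem also has a finite form: for $N$ larger than a polynomial in $K$, the moments of the images up to order $N$ are determined by the moments of the summed invariant up to order $2N+64K$. Order $2N$ is necessary. Some genericity assumption is necessary as well, since the images that $s_f$ fails to determine are dense.

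In Section~\ref{sec:est} we return to \eqref{Meq}. For a generic Lipschitz image, at positive density and with $n\to\infty$, consistent estimation is possible when $p/(1+(\sigma/n)^6)\to\infty$, and the exponent $6$ cannot be lowered.

\section{Motivation and related work}

\subsection{Motivation}
MTD is a model for cryo-electron microscopy of molecules that are too small to be picked from a micrograph \cite{mtd}. Each additional order of autocorrelation multiplies the amount of data needed by the noise variance, so it matters which order first determines the target. A physical target has bounded support but no exact band limit, and a sample often contains several kinds of target. This leads us to seek a uniqueness theorem in an infinite-dimensional space that also covers mixtures.

\subsection{Related work}
The invariant \eqref{sf} was used for numerical recovery in \cite{marshall,source}. For band-limited images, Balanov, Kreymer and Bendory \cite{bkb} proved a sample complexity lower bound of order $\sigma^6$ and conjectured a matching upper bound. The closest uniqueness theorem is due to Balanov, Bendory and Edidin \cite{bbe}. In any dimension, assuming that a correlation between antipodal boundary values is nonzero, they extract the rotational moments of order $d$ from autocorrelations of order $d+2$. For generic planar images this uses order five and gives the upper bound $\sigma^{10}$. Our results use order three and give the exponent six. They need no boundary values, although our genericity conditions are less explicit.

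Without rotations, uniqueness for compactly supported functions is classical, see \cite{jk}, and Little, Sanz-Alonso, Sweeney and Yang \cite{little} obtained recovery rates for MTD with no band limit. Bispectra averaged over finitely many rotations also appear in pattern recognition \cite{bohi,pg}. Prandi and Gauthier \cite[\S1.4]{pg} leave open whether they separate a residual set of images. They prove completeness for richer features that require each image to be centered first, which is impossible in \eqref{Meq}. We return to their question in Remark~\ref{rem:ext}.

Our proof borrows several ideas. The recursion in \S\ref{sec:march} is in the spirit of frequency marching \cite{bispectrum}. Deducing generic uniqueness from a comparison of tangent spaces is a method from tensor decomposition \cite{co}, which underlies the computational Hessian test for heterogeneous orbit recovery in \cite{bandeira}. The use of fields of invariants also follows \cite{bandeira}. We separate the components of a mixture by Jennrich's diagonalization, as in \cite{perry}, and we use the moment invariants of Flusser \cite{flusser}.

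\section{Invariant features}

\subsection{Moment series}
An \emph{image} is a real, integrable, compactly supported function on $\mathbb{R}^2=\mathbb{C}$. A \emph{rigid motion} is a rotation followed by a translation. The moments of a function up to order $N$ are its integrals against polynomials of degree at most $N$. We collect the moments of an image in the series
$$
\Phi(u,v)=\int e^{uz+v\bar z}f(z)\,dz=\sum_{a,b\ge0}\mu_{ab}u^av^b,
$$
where $dz$ is area measure. This series determines $f$, by the Weierstrass theorem, and $\mu_{ba}=\overline{\mu_{ab}}$. A rotation multiplies $\mu_{ab}$ by $t^{a-b}$ with $|t|=1$. A translation multiplies $\Phi$ by the exponential of a linear form. We call a series \emph{centered} if $\mu_{10}=\mu_{01}=0$. Every image with $\mu_{00}\ne0$ has a unique centered translate.

From now on $\Phi=(\Phi_1,\ldots,\Phi_K)$ denotes a tuple of formal series over a field of characteristic zero, with coefficients $\mu^k_{ab}$. We use variables subject to
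$$
u_1+u_2+u_3=0,\qquad v_1+v_2+v_3=0,
$$
and abbreviate $Y(u_i,v_i)$ to $Y^{(i)}$. Let $[\,\cdot\,]_{\alpha,\beta}$ be the part of a series of degree $\alpha$ in the $u$ variables and $\beta$ in the $v$ variables. Define
$$
B_\ell(\Phi)=\sum_{k=1}^K\big[\Phi_k^{(1)}\Phi_k^{(2)}\Phi_k^{(3)}\big]_{\ell,\ell}.
$$
This polynomial does not change when a component $\Phi_k$ is multiplied by $e^{\xi u+\eta v}$. Its derivative in the direction $Y=(Y_1,\ldots,Y_K)$ is
$$
D_\ell(\Phi;Y)=\sum_{k=1}^K\big[Y_k^{(1)}\Phi_k^{(2)}\Phi_k^{(3)}
+\Phi_k^{(1)}Y_k^{(2)}\Phi_k^{(3)}+\Phi_k^{(1)}\Phi_k^{(2)}Y_k^{(3)}\big]_{\ell,\ell}.
$$

For a tuple of images $\mathbf f=(f_1,\ldots,f_K)$ with series $\Phi$, put $s_{\mathbf f}=\sum_ks_{f_k}$. Then
\begin{equation} \label{gen}
\iint e^{u_1z_1+v_1\bar z_1+u_2z_2+v_2\bar z_2}\,s_{\mathbf f}(z_1,z_2)\,dz_1dz_2
=\sum_{\ell\ge0}B_\ell(\Phi).
\end{equation}
Indeed, before averaging over $\phi$, a change of variables gives $\sum_k\Phi_k^{(1)}\Phi_k^{(2)}\Phi_k^{(3)}$, and the average removes the parts with $\alpha\ne\beta$. Thus the moments of $s_{\mathbf f}$ up to order $2\ell$ are equivalent to $B_0(\Phi),\ldots,B_\ell(\Phi)$.

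\subsection{Separating the three factors}
Let $P_r$ be the space of forms of degree $r$ in the $u$ variables, and define the ideals
$$
U_a=(u_1^a,u_2^a,u_3^a),\qquad V_b=(v_1^b,v_2^b,v_3^b).
$$
The next statement is a case of Jordan's lemma on binary forms \cite{gy}.

\begin{lemma} \label{jordan}
If $r\ge0$ and $a\ge2r+2$, then the sum
$u_1^aP_r+u_3^aP_r+u_2^{2r+2}P_{a-r-2}$ is direct.
\end{lemma}

\begin{proof}
Suppose that $u_2^{2r+2}$ divides $u_1^ah+u_3^ah'$, with $h,h'\in P_r$. Setting $u_1=t$ and $u_3=-1$ gives a polynomial $\sum c_it^i$ with exponents in $\{0,\ldots,r\}\cup\{a,\ldots,a+r\}$ and a zero of order $2r+2$ at $t=1$. Hence $\sum_i c_ii^j=0$ for $0\le j\le2r+1$. This Vandermonde system forces $h=h'=0$.
\end{proof}

We use two consequences, both for $a\ge2r+2$. First, by symmetry in the indices,
\begin{equation} \label{divide}
h\in U_a\cap P_{a+r}\ \text{ and }\ u_i^{2r+2}\mid h
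\quad\Longrightarrow\quad u_i^a\mid h .
\end{equation}
Second, there is a linear map $E_a:P_{a+r}\to P_r$ such that
\begin{equation} \label{extract}
E_a(u_1^ah)=h,\qquad E_a=0\ \text{ on multiples of $u_3^a$ and on multiples of $u_2^{2r+2}$}.
\end{equation}
In particular $E_a$ annihilates multiples of $u_2^a$, and it maps $U_{a+i}\cap P_{a+r}$ into the ideal $(u_1^i)$. We write $E_a\otimes E_b$ for $E_a$ in the $u$ variables combined with $E_b$ in the $v$ variables.

\subsection{Marching through the moments} \label{sec:march}
Given a pair of integers $(a,b)$, set
$$
\delta=a-b,\qquad J=32K+2|\delta|,\qquad \kappa=2(J+|\delta|)+2 .
$$
Call the pair \emph{admissible} if $\delta$ is even and $\min(a,b)\ge3\kappa$. Thus $(d,d)$ is admissible exactly when
$$
d\ge d_0:=192K+6 .
$$
We attach three homogeneous linear systems to $\Phi$ and an admissible pair. The \emph{row system}, for polynomials $p_1,\ldots,p_K$ of degree at most $b-2$, is
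\begin{equation} \label{row}
\sum_k\big[p_k(v_1)\Phi_k(u,v_2)\Phi_k(-u,v_3)\big]_{j,a+j}\equiv0 \pmod{V_b},
\qquad 0\le j\le J.
\end{equation}
The \emph{column system} is obtained by exchanging the roles of $(u,a)$ and $(v,b)$. The \emph{corner system}, for $3K$ scalars $c_k,c_k',c_k''$, is
\begin{equation} \label{corner}
\sum_k\Big[\Phi_k(u,v)\cdot\big(c_k\Phi_k+c_k'\partial_u\Phi_k+c_k''\partial_v\Phi_k\big)(-u,-v)\Big]_{j,j+\delta}=0
\end{equation}
for $|\delta|+2\le j\le|\delta|+3K+1$. We say that $\Phi$ is \emph{regular at} $(a,b)$ if all three systems have only the zero solution.

\begin{lemma} \label{regular}
For each admissible pair there is a nonzero polynomial $\Delta_{a,b}$ over $\mathbb{Q}$, in finitely many coefficients of a centered tuple, such that every centered $\Phi$ with $\Delta_{a,b}(\Phi)\neq0$ is regular at $(a,b)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
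\end{proof}

\begin{lemma} \label{march}
Let $\Phi$ be regular at an admissible pair $(a,b)$, and let every $Y_k$ lie in the ideal $(u^a,v^b)$. If
$$
D_\ell(\Phi;Y)\in U_{a+1}+V_{b+1}\qquad\text{for all }\ell\le\max(a,b)+J,
$$
then every $Y_k$ lies in $(u^{a+1},v^{b+1})$. The same holds with $B_\ell(\Phi+Y)-B_\ell(\Phi)$ in place of $D_\ell(\Phi;Y)$.
\end{lemma}

\begin{proof}
Admissibility ensures that all maps \eqref{extract} used below are defined. Write $Y_k\equiv u^ap_k(v)$ modulo $(u^{a+1},v^b)$, with $\deg p_k<b$. For $0\le j\le J$, consider $D_{a+j}$ modulo $U_{a+1}+V_b$, apply $E_a$ in the $u$ variables, and set $(u_1,u_2,u_3)=(0,u,-u)$. The terms with $Y_k$ in position $2$ or $3$ disappear, and we obtain \eqref{row}.

The coefficient of $v^{b-1}$ in $p_k$ does not contribute to \eqref{row}. It multiplies
$$
v_1^{b-1}\big[\Phi_k(u,v_2)\Phi_k(-u,v_3)\big]_{j,j+\delta+1},
$$
and the bracket is divisible by $v_1$, because at $v_1=0$ it is a part of odd total degree of the even series $\Phi_k(u,v)\Phi_k(-u,-v)$. By regularity, all other coefficients of $p_k$ vanish. The same argument with the column system leaves
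$$
Y_k\equiv u^{a-1}v^{b-1}(c_kuv-c_k'v-c_k''u)\pmod{(u^{a+1},v^{b+1})}.
$$

Now apply $E_{a-1}\otimes E_{b-1}$ to $D_{a+j}$, for $j$ in the range of \eqref{corner}. We get
$$
\sum_k\big[(c_ku_1v_1-c_k'v_1-c_k''u_1)\Phi_k^{(2)}\Phi_k^{(3)}\big]_{j+1,j+\delta+1}\in(u_1^2,v_1^2).
$$
Put $(u_3,v_3)=(u,v)$, so that $\Phi_k^{(2)}=\Phi_k(-u-u_1,-v-v_1)$. The coefficient of $u_1v_1$ gives \eqref{corner}, and hence $c_k=c_k'=c_k''=0$.

Finally, each term of $B_\ell(\Phi+Y)-B_\ell(\Phi)-D_\ell(\Phi;Y)$ has at least two factors $Y_k^{(i)}$. Modulo the ideal used in the row step or the corner step, each such factor has $u$-degree at least $a-1$. In the column step it has $v$-degree at least $b$. Since $2\min(a,b)-2>\max(a,b)+J$, these terms contribute nothing.
\end{proof}

\section{Recovery from invariant features}

\subsection{The uniqueness theorem}

\begin{theorem} \label{main}
There is an absolute constant $C$ for which the following holds. For every $K\ge1$ there are countably many nonzero polynomials, each in finitely many moments of a $K$-tuple of images, with the properties below. Call $\mathbf f$ \emph{generic} if none of them vanishes at $\mathbf f$.
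\begin{enumerate}
\item[(a)] Let $\mathbf f$ be generic and let $\mathbf g$ be any $K$-tuple of images. If $s_{\mathbf g}=s_{\mathbf f}$, then, after reordering, each $g_k$ is obtained from $f_k$ by a rigid motion.
\item[(b)] Let $\mathbf f$ be generic, let $\mathbf g$ be any $K$-tuple of images, and let $N\ge CK^{31}$. If $s_{\mathbf g}$ and $s_{\mathbf f}$ have the same moments up to order $2N+64K$, then, after reordering and rigid motions, $g_k$ and $f_k$ have the same moments up to order $N$.
\item[(c)] Let $\mathcal X$ be a separable Banach space of images supported in the unit disc, continuously embedded in $L^1$ and containing the smooth functions supported in the open disc. The generic tuples form a residual subset of $\mathcal X^K$, which has full measure for every non-degenerate Gaussian measure on $\mathcal X^K$.
\end{enumerate}
\end{theorem}

Lemma~\ref{march} determines all moments once those with $a,b<d_0$ are known. The difficulty is to find these initial moments, which satisfy nonlinear equations. We regard a second solution as an algebraic function of the first, and differentiate the equations twice with respect to moments of very high order. The resulting identity is linear in the two solutions and can be solved directly.

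\subsection{Differentiating a second solution} \label{sec:diff}
In \S\ref{sec:diff} and \S\ref{sec:seed}, $\Phi$ is the centered tuple whose coefficients $\mu^k_{ab}$, $a+b\neq1$, are independent indeterminates. Let $\Omega$ be an algebraic closure of the field they generate over $\mathbb{Q}$. Each partial derivative $\partial/\partial\mu^k_{ab}$ extends uniquely to a derivation of $\Omega$. Derivations act on series coefficient by coefficient.

Let $\Psi$ be another centered tuple over $\Omega$ whose coefficients with $a+b\ne1$ are algebraically independent over $\mathbb{Q}$. By Lemma~\ref{regular}, both $\Phi$ and $\Psi$ are regular at every admissible pair.

\begin{lemma} \label{probe}
There is an absolute integer constant $C_1\geq1$ with the following property. Let $R\ge K$ be an integer, let $\mathcal S\subset\Omega$ have at most $t$ elements, and put $H=C_1R(t+KR^2)$. Suppose that $B_\ell(\Phi)=B_\ell(\Psi)$ for $\ell\le H$. Then for every $k$ and every integer $w$ with $|w|\le R$ there are an integer $d\in[3R,H-2R]$, a derivation $\partial$ of $\Omega$ vanishing on $\mathcal S$, and polynomials $Y_1,\ldots,Y_K\in\Omega[u,v]$ such that, for all $q$,
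$$
\partial\Phi_q\equiv\mathbf 1_{q=k}\,u^dv^{d+w},\qquad
\partial\Psi_q\equiv u^dv^{d+w}\,Y_q
\pmod{(u^{d+R},v^{d+w+R})}.
$$
\end{lemma}

\begin{proof}
Choose $R'\in\{R,R+1\}$ with the parity of $w$, and consider the two diagonals $a-b=-w-R'$ and $a-b=R'-w$. Since $K\le R$, there is an integer $A$ with $2R\le A=\mathcal O(R)$ such that each diagonal contains an admissible pair with both entries at most $A$. Add to $\mathcal S$ the coefficients of $u^av^b$ in $\Psi$ for $a,b<A$. The enlarged set has $t'\le t+KA^2$ elements, so some nontrivial $\Omega$-linear combination $\partial$ of the $t'+1$ derivations
$$
\partial/\partial\mu^k_{d,d+w},\qquad d=A+R,\ A+2R,\ \ldots,\ A+(t'+1)R,
$$
vanishes on it. Let $d$ be the least index that occurs, and scale its coefficient to $1$. Then $3R\le d=\mathcal O(R(t+KR^2))$. Moreover $\partial\Phi$ satisfies the stated congruence and is divisible by $u^dv^{d+w}$.

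Differentiating the hypothesis gives
\begin{equation} \label{tangent}
D_\ell(\Psi;\partial\Psi)=D_\ell(\Phi;\partial\Phi),\qquad \ell\le H,
\end{equation}
and the right side lies in $U_d\cap V_{d+w}$. By construction $\partial\Psi_q\in(u^A,v^A)$. We can therefore apply Lemma~\ref{march} repeatedly along each of the two diagonals, starting from the chosen admissible pair, to obtain
$$
\partial\Psi_q\in(u^d,v^{d+w+R'})\cap(u^{d+R'},v^{d+w})
\subset(u^dv^{d+w},\,u^{d+R},\,v^{d+w+R}).
$$
This uses \eqref{tangent} only for $\ell\le d+\mathcal O(R)$. If $C_1$ is large enough, these levels are at most $H$, and $d\le H-2R$.
\end{proof}

\subsection{The initial moments} \label{sec:seed}

\begin{proposition} \label{seed}
There is an integer $N_0=\mathcal O(K^{31})$, depending only on $K$ and at least $d_0$, with the following property. If $B_\ell(\Phi)=B_\ell(\Psi)$ for $\ell\le N_0$, then, after reordering $\Psi$, there are nonzero $\omega_k,t_k\in\Omega$ with $\omega_k^3=1$ and
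$$
\Phi_k(u,v)\equiv\omega_k\Psi_k(t_ku,v/t_k)\pmod{(u^{d_0},v^{d_0})}.
$$
\end{proposition}

\begin{proof}
Set
$$
R=5d_0^2,\quad t=(2R+1)K^2(2R)^2,\quad R_1=C_1R(t+KR^2),\quad N_0=C_1KR_1^3 .
$$
These numbers are of order $K^2$, $K^8$, $K^{10}$ and $K^{31}$, respectively.

\smallskip
\emph{Step 1: the first derivative.}
For each $k$ and $|w|\le R$, apply Lemma~\ref{probe} with $R_1$ in place of $R$ and with $\mathcal S$ empty. Let the resulting polynomials form row $k$ of a $K\times K$ matrix $Y_w$. Given $0\le\alpha,\beta<R_1$ with $\alpha-\beta=w$, take $\ell=d+\alpha=d+w+\beta$ in \eqref{tangent}. The remainders in the lemma have too high a degree to contribute. Applying $E_d\otimes E_{d+w}$, and then exchanging positions $1$ and $2$, gives
\begin{equation} \label{first}
\sum_q\big[\Psi_q^{(1)}\,(Y_w)_{kq}^{(2)}\,\Psi_q^{(3)}\big]_{\alpha,\beta}
=\big[\Phi_k^{(1)}\Phi_k^{(3)}\big]_{\alpha,\beta},
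\qquad \alpha,\beta<R_1,\quad \alpha-\beta=w.
\end{equation}

\smallskip
\emph{Step 2: the second derivative.}
Let $\mathcal S$ consist of the coefficients of $u^av^b$, $a,b<2R$, in all entries of the matrices $Y_w$. It has at most $t$ elements. For each $k'$ and $|w'|\le R$, apply Lemma~\ref{probe} with $R$ and $\mathcal S$. This gives a new integer $d\le R_1-2R$, a new derivation $\partial$, and polynomials that we take as row $k'$ of a matrix $Z_{w'}$.

Let $0\le\alpha,\beta<R$ and $|w|\le R$ satisfy $\alpha-\beta=w+w'$. Then \eqref{first} holds in bidegree $(d+\alpha,d+w'+\beta)$. Apply $\partial$ to it, followed by $E_d\otimes E_{d+w'}$. The term in which $\partial$ falls on position $2$ lies in $(u_2^{2R},v_2^{2R})$, by the choice of $\mathcal S$. The terms in which it falls on position $3$ are divisible by $u_3^d$. All of these are annihilated, by \eqref{extract}, and only position $1$ remains. With $\mathsf F=\diag(\Phi_k)$ and $\mathsf G=\diag(\Psi_k)$, the result is the $(k',k)$ entry of
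\begin{equation} \label{second}
\big[Z_{w'}^{(1)}\,\mathsf G^{(3)}\,(Y_w^{(2)})^\top\big]_{\alpha,\beta}
=\big[\mathsf F^{(3)}\big]_{\alpha,\beta}.
\end{equation}
Thus \eqref{second} holds whenever $|w|,|w'|\le R$, $\alpha,\beta<R$ and $\alpha-\beta=w+w'$.

\smallskip
\emph{Step 3: the matrices are constant to high order.}
A subscript $\alpha\beta$ will denote the coefficient of $u^\alpha v^\beta$. Let $y_w$ and $z_w$ be the constant terms of $Y_w$ and $Z_w$. In bidegree $(0,0)$, \eqref{second} reads $z_{-w}\mathsf G_{00}y_w^\top=\mathsf F_{00}$, so all $y_w$ and $z_w$ are invertible.

We claim that, for $0\le i\le2d_0$ and $|w|\le R-2d_0i$, neither $Y_w$ nor $Z_w$ has terms of total degree $1,\ldots,i$. The case $i=0$ is empty. Assume the claim for $i-1$, and let $\alpha+\beta=i$. Take $w+w'=\alpha-\beta$, where one of $|w|,|w'|$ is at most $R-2d_0i$. The inductive hypothesis applies to both $w$ and $w'$, so \eqref{second} becomes
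\begin{multline*}
(Z_{w'})_{\alpha\beta}\mathsf G_{00}y_w^\top\,u_1^\alpha v_1^\beta
+z_{w'}\mathsf G_{00}(Y_w)_{\alpha\beta}^\top\,u_2^\alpha v_2^\beta\\
+\big(z_{w'}\mathsf G_{\alpha\beta}y_w^\top-\mathsf F_{\alpha\beta}\big)\,u_3^\alpha v_3^\beta=0 .
\end{multline*}
If $i=1$, the last coefficient is zero because both tuples are centered, and the first two monomials are linearly independent. If $i\ge2$, all three are linearly independent, since $(u_1+u_2)^\alpha(v_1+v_2)^\beta$ contains a monomial involving both positions. In either case $(Z_{w'})_{\alpha\beta}=(Y_w)_{\alpha\beta}=0$, which proves the claim. Since $R-4d_0^2\ge d_0$, \eqref{second} now gives
\begin{equation} \label{third}
z_{w'}\mathsf G_{\alpha\beta}y_w^\top=\mathsf F_{\alpha\beta},
\qquad |w|,|w'|\le d_0,\quad \alpha,\beta<d_0,\quad \alpha-\beta=w+w'.
\end{equation}

\smallskip
\emph{Step 4: diagonalization.}
The cases $(\alpha,\beta)=(0,0)$ and $(1,1)$ of \eqref{third} yield
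$$
z_w\,\mathsf G_{11}\mathsf G_{00}^{-1}\,z_w^{-1}=\mathsf F_{11}\mathsf F_{00}^{-1},\qquad |w|\le d_0 .
$$
The diagonal matrix on the right has distinct entries. Reorder $\Psi$, along with the columns of all $Y_w$ and $Z_w$, so that $\mathsf G_{11}\mathsf G_{00}^{-1}=\mathsf F_{11}\mathsf F_{00}^{-1}$. Then $z_w$ is diagonal for $|w|\le d_0$, and hence so is $y_w$.

Each integer $\nu$ with $|\nu|<d_0$ equals $\alpha-\beta$ for some $\alpha,\beta<d_0$ with $\alpha+\beta\ne1$, and then $\mathsf G_{\alpha\beta}$ is invertible. Comparing $w=0$ and $w=1$ in \eqref{third} gives $z_\nu y_0=z_{\nu-1}y_1$. Therefore
$$
\mathsf F_{\alpha\beta}=z_0y_0\,(y_1y_0^{-1})^{\alpha-\beta}\,\mathsf G_{\alpha\beta},\qquad\alpha,\beta<d_0 .
$$
This is the required congruence, with $\diag(\omega_k)=z_0y_0$ and $\diag(t_k)=y_1y_0^{-1}$. Substituting it into $B_\ell(\Phi)=B_\ell(\Psi)$ and setting $u_1=v_1=0$, we find
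$$
\sum_k(1-\omega_k^{-3})\,\mu^k_{00}\,\big[\Phi_k(u,v)\Phi_k(-u,-v)\big]_{\ell,\ell}=0,\qquad \ell<d_0 .
$$
The corner system at $(d_0,d_0)$ has only the zero solution, so $\omega_k^3=1$.
\end{proof}

The proposition concerns solutions with algebraically independent coefficients. To reach arbitrary solutions, we convert it into a polynomial identity. For $0\le b\le a<d_0$, let
$$
I_{ab}(\Phi_k)=(\mu^k_{00})^i\,\mu^k_{ab}\,(\mu^k_{12})^{a-b},
$$
where $i\in\{0,1,2\}$ makes the degree divisible by $3$. In particular $I_{00}=\mu_{00}^3$ and $I_{21}=\mu_{00}\mu_{21}\mu_{12}$. With auxiliary variables $T$ and $T_{ab}$, put
$$
\mathcal P(\Phi)=\prod_{k=1}^K\Big(T+\sum_{b\le a<d_0}T_{ab}\,I_{ab}(\Phi_k)\Big).
$$
Let $\mathbf B(\Phi)$ be the list of coefficients of $B_0(\Phi),\ldots,B_{N_0}(\Phi)$.

\begin{lemma} \label{rational}
There are polynomials $Q$ and $W$ over $\mathbb{Q}$, with $W$ also involving the auxiliary variables, such that $Q(\mathbf B(\Phi))$ is not the zero polynomial and
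\begin{equation} \label{formula}
Q(\mathbf B(\Phi))\,\mathcal P(\Phi)=W(\mathbf B(\Phi)).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal E\subset\Omega$ be the field generated by $\mathbf B(\Phi)$. An automorphism of $\Omega$ over $\mathcal E$ carries $\Phi$ to a tuple $\Psi$ to which Proposition~\ref{seed} applies. The substitution $\mu_{ab}\mapsto\omega t^{a-b}\mu_{ab}$ with $\omega^3=1$ preserves each $I_{ab}$, so $\mathcal P(\Psi)=\mathcal P(\Phi)$. Since $\Omega$ is algebraically closed of characteristic zero, the fixed field of $\operatorname{Aut}(\Omega/\mathcal E)$ is $\mathcal E$. Hence the coefficients of $\mathcal P(\Phi)$ belong to $\mathcal E$, and we take $Q$ to be a common denominator.
\end{proof}

Being a polynomial identity, \eqref{formula} holds for every centered tuple over $\mathbb{C}$.

\subsection{Proof of Theorem~\ref{main}}
We declare $\mathbf f$ generic if every $f_k$ has nonzero integral and the series $\Phi$ of the centered translates satisfies
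\begin{equation} \label{conditions}
\prod_k\mu^k_{21}\ne0,\qquad Q(\mathbf B(\Phi))\ne0,\qquad
\Delta_{d,d}(\Phi)\ne0\quad\text{for all } d\ge d_0 .
\end{equation}
After clearing powers of the $\mu_{00}^k$, each condition is the non-vanishing of a polynomial in the original moments. This polynomial is nonzero, because its restriction to centered tuples is nonzero.

\begin{proof}[Proof of (a) and (b)]
Choose $C$ so that $N_0\le CK^{31}$, and assume that $\mathbf f$ is centered. Let $\Psi$ now denote the series of $\mathbf g$. By \eqref{gen}, the hypothesis of (b) says that $B_\ell(\Psi)=B_\ell(\Phi)$ for $\ell\le N+32K$.

We first check that $\mathbf g$ can be centered. The coefficient of $T_{00}^K$ in \eqref{formula} is an identity
$$
Q(\mathbf B(\Theta))\prod_k\Theta_k(0,0)^3=W_0(\mathbf B(\Theta))
$$
for centered tuples $\Theta$. Neither side changes when a component is multiplied by $e^{\xi u+\eta v}$. The identity therefore holds for all tuples with nonzero constant terms, and by continuity for all tuples. Applying it to $\Phi$ and $\Psi$ shows that every $g_k$ has nonzero integral. We may thus assume that $\Psi$ is centered.

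Now \eqref{formula} gives $\mathcal P(\Psi)=\mathcal P(\Phi)$. By unique factorization we can reorder $\mathbf g$ so that $I_{ab}(\Psi_k)=I_{ab}(\Phi_k)$ for all $k$ and $b\le a<d_0$. Since the images are real, $I_{00}$ shows that $f_k$ and $g_k$ have the same $\mu_{00}$, and then $I_{21}$ shows that they have the same $|\mu_{21}|\ne0$. Rotate $g_k$ so that the values of $\mu_{21}$ agree. The remaining $I_{ab}$ and complex conjugation give
$$
\Psi_k-\Phi_k\in(u^{d_0},v^{d_0}).
$$
Apply the last assertion of Lemma~\ref{march} to $Y=\Psi-\Phi$ at $(d,d)$, for $d=d_0,\ldots,N$. This uses only levels $\ell\le N+32K$ and gives $\Psi_k-\Phi_k\in(u^{N+1},v^{N+1})$, which proves (b). If $s_{\mathbf g}=s_{\mathbf f}$, the recursion continues for all $d$. Then $\Psi=\Phi$, which proves (a).
\end{proof}

\begin{proof}[Proof of (c)]
The monomials $z^a\bar z^b$ are linearly independent on the disc. Hence the moments with $a,b\le N$ define a continuous linear map of $\mathcal X^K$ onto the real vector space $\{\mu^k_{ba}=\overline{\mu^k_{ab}}\}$. This space is a real form of the complex coefficient space, so a nonzero polynomial vanishes only on a closed, nowhere dense subset of it, of Lebesgue measure zero. The moment map is open, and it carries a non-degenerate Gaussian measure to a measure with a density. Each of the countably many conditions therefore fails only on a closed, nowhere dense null set.
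\end{proof}

\begin{remark}[Form of the inversion]
For $K=1$, formula \eqref{formula} expresses the initial moments through rational functions of the data, a cube root and a square root. For larger $K$ one also factors $\mathcal P$ into linear forms. All later moments are obtained by solving linear systems, since the three systems at $(d,d)$ involve only the coefficients with $a,b<d$, which are already known.
\end{remark}

\begin{remark}[Order $2N$ is necessary]
By \eqref{gen}, the moments of $s_{\mathbf f}$ of order less than $2N$ involve only the $\mu^k_{ab}$ with $a,b<N$. These can be held fixed while the centered moments $|\mu^k_{N0}|$ are changed arbitrarily. So the order in (b) is optimal up to the additive term $64K$.
\end{remark}

\begin{example}[Exceptional images are dense]
Let $K=1$. Take $f\in L^2$ on the unit disc with angular frequencies at most $\nu_0$ in absolute value, with nonzero integral, and with nonzero centered moment $\mu_{21}$. As $\nu_0$ varies, such images are dense. For an integer $\nu>\max(2\nu_0,3)$ and a small nonzero profile $h$, consider
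$$
f(r,\theta)+h(r)\cos(\nu\theta+\vartheta),\qquad 0\le\vartheta<2\pi .
$$
The average in \eqref{sf} retains only triples of angular frequencies with sum zero. Those that involve $\pm\nu$ are permutations of $(\nu,-\nu,0)$, so the invariant does not depend on $\vartheta$. All these images share their moments up to order three. A rigid motion between two of them must fix the centroid and $\mu_{21}$, and is therefore the identity. Consequently ``residual'' in (c) cannot be replaced by ``open and dense,'' and finitely many polynomial conditions cannot suffice in (a).
\end{example}

\begin{remark}[Unknown densities and other laws of rotation] \label{rem:ext}
Suppose that $f_k$ occurs with unknown density $\gamma_k>0$, and that the tuple of images $h_k=\gamma_k^{1/3}f_k$ is generic. Then $\sum_k\gamma_ks_{f_k}$ determines the $h_k$. Their rotationally averaged second-order autocorrelations $r_{h_k}$ are linearly independent, by \eqref{corner} with $\delta=0$. Hence the second-order feature $\sum_k\gamma_kr_{f_k}=\sum_k\gamma_k^{1/3}r_{h_k}$ determines the densities as well.

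Theorem~\ref{main}(a) also holds if the angle in \eqref{sf} has any other probability law, since averaging the resulting function over rotations of $(z_1,z_2)$ returns $s_f$. In particular, the bispectrum averaged over a finite rotation group, with both frequencies ranging over the plane, determines a residual set of real $L^2$ images on the disc up to rigid motion. In this form the question in \cite[\S1.4]{pg} has a positive answer.
\end{remark}

\section{Estimation from measurement} \label{sec:est}

We take $K=1$ and consider a sequence of measurements \eqref{Meq} with $n\to\infty$ and $pn^2/m^2\ge\gamma$, for a fixed $\gamma>0$. A copy covers on the order of $n^2$ pixels, so the effective noise level is $\tau=\sigma/n$. Let $\mathcal L_\Lambda$ be the set of $\Lambda$-Lipschitz functions on the plane that vanish outside the unit disc. Let $\dist(g,f)$ be the infimum of the uniform distance from $f$ to the rigid motions of $g$.

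For a polynomial $\psi$ on $\mathbb{R}^2\times\mathbb{R}^2$, define
$$
A_M(\psi)=\frac1{pn^6}\sum_{x,y,y'}\psi\Big(\frac{y-x}n,\frac{y'-x}n\Big)M(x)M(y)M(y').
$$
The sum runs over triples of distinct pixels with $|y-x|,|y'-x|\le2n$. Leaving out repeated pixels removes the bias caused by the noise.

\begin{lemma} \label{variance}
For fixed $f\in\mathcal L_\Lambda$, $\psi$ and $\gamma$, we have
$$
\mathbb{E}A_M(\psi)\to\iint\psi\,s_f,\qquad
\Var A_M(\psi)=\mathcal O\Big(\frac{1+\tau^6}{p}\Big).
$$
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Write $f^\circ$ for the average of $f$ over rotations, and put $f^*=2f^\circ-f$.

\begin{theorem} \label{stat}
Under the assumptions of this section, the following statements hold.
\begin{enumerate}
\item[(a)] There is an estimator $\hat f$, depending only on $M,n,p$ and $\Lambda$, such that if $p/(1+\tau^6)\to\infty$, then $\dist(\hat f,f)\to0$ in probability for every generic $f\in\mathcal L_\Lambda$.
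\item[(b)] Let $f\in\mathcal L_\Lambda$ satisfy $\mu_{00}\operatorname{Re}(\mu_{20}\mu_{01}^2)\ne0$. If $\tau\ge1$ and $p=\mathcal O(\tau^6)$, then no estimator is consistent for $\dist$ at both $f$ and $f^*$.
\end{enumerate}
\end{theorem}

The map $f\mapsto f^*$ is a bounded linear involution of the space of $C^1$ images supported in the disc. By Theorem~\ref{main}(c) and its proof, for almost every $f$ in that space both $f$ and $f^*$ are generic and the condition in (b) holds. Thus the exponent in (a) is optimal within the class of generic images.

\begin{proof}
(a) Enumerate the monomials as $\psi_1,\psi_2,\ldots$, regard $s_g$ as the functional $\psi\mapsto\iint\psi s_g$, and set
$$
\rho(A,A')=\sum_i2^{-i}\min\big(1,|A(\psi_i)-A'(\psi_i)|\big).
$$
The set $\mathcal L_\Lambda$ is compact in the uniform norm, and $g\mapsto s_g$ is continuous for $\rho$. Let $\hat f$ be the first element of a fixed dense sequence in $\mathcal L_\Lambda$ that minimizes $\rho(A_M,s_g)$ to within $1/p$. By Lemma~\ref{variance},
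$$
\rho(s_{\hat f},s_f)\le2\rho(A_M,s_f)+1/p\to0
$$
in probability. For $\epsilon>0$, Theorem~\ref{main}(a) shows that $\rho(s_g,s_f)$ is positive on the compact set $\{g\in\mathcal L_\Lambda:\dist(g,f)\ge\epsilon\}$. It is therefore bounded away from zero there, and (a) follows.

(b) The centered moments $\mu_{20}$ of $f$ and $f^*$ equal $\pm\mu_{20}-\mu_{10}^2/(2\mu_{00})$. They have different moduli, so $\dist(f^*,f)>0$. We now use the standard $\chi^2$ argument from multi-reference alignment \cite{bnr}. Fix the locations and consider the pixels of one copy. After subtracting the samples of $f^\circ$ and dividing by $\sigma$, we observe $\pm\theta+\xi$, where $\xi$ is standard Gaussian and $\theta$ is the vector of samples of $(f-f^\circ)_\phi/\sigma$. The sign is $+$ for $f$ and $-$ for $f^*$. We have $\mathbb{E}\theta=0$ and $|\theta|=\mathcal O(1/\tau)$.

The two densities relative to the law of $\xi$ are $L_\pm(y)=\mathbb{E}_\theta\exp(\pm\langle\theta,y\rangle-|\theta|^2/2)$. By Jensen's inequality, $L_-$ is bounded below by a positive constant. If $\theta'$ is an independent copy of $\theta$, then
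$$
\mathbb{E}\big(L_+(\xi)-L_-(\xi)\big)^2=4\,\mathbb{E}\sinh\langle\theta,\theta'\rangle=\mathcal O(\tau^{-6}),
$$
since $\mathbb{E}\langle\theta,\theta'\rangle=0$. The $\chi^2$ divergence between the two laws of $M$ is thus at most $(1+\mathcal O(\tau^{-6}))^p-1=\mathcal O(1)$. By the Cauchy--Schwarz inequality, events whose probability tends to zero under $f^*$ also have probability tending to zero under $f$. This rules out consistency at both images.
\end{proof}

\section{Discussion}

We have extended the uniqueness theorem of \cite{source} to generic planar images and their finite mixtures, using the same order of autocorrelation and no band limit. The result has limitations. The polynomials $\Delta_{d,d}$ come from explicit matrices, but $Q$ is obtained by an existence argument, and we have not tried to optimize the bound $CK^{31}$. A prescribed space of band-limited images is a null set in our sense, so Theorem~\ref{main}(c) makes no claim about its typical element. Theorem~\ref{stat} needs $n\to\infty$; this is unavoidable for Lipschitz images, since at fixed $n$ the measurement sees $f$ only on finitely many circles. Bounds on the conditioning of the inversion, which would give rates in terms of the desired accuracy, remain open.

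\appendix
\section{Technical lemmas} \label{app}

\subsection*{Proof of Lemma~\ref{regular} (Rows and columns)}
The entries of the three systems are polynomials over $\mathbb{Q}$ in finitely many coefficients of $\Phi$. It suffices to find, for each system separately, one centered tuple for which it has only the zero solution. We can then take $\Delta_{a,b}$ to be a product of three maximal minors. The column system is symmetric to the row system, so we begin with \eqref{row}.

Let $p_{k,i}$, $0\le i\le b-2$, be the coefficients of $p_k$. Divide these unknowns into $4K$ classes according to the value of $k$, the parity of $i$, and whether $i<\kappa$ (a low class) or $i\ge\kappa$ (a high class). Number the classes $c=0,\ldots,4K-1$. Let $k_c$ be the component of class $c$ and $\mathcal I_c$ its set of indices $i$. Put $L=J/2=16K+|\delta|$, and define
$$
(j_c,\eta_c)=\begin{cases}(L+4c,\ 0)&\text{if $c$ is high},\\ (L+4c+2,\ \kappa)&\text{if $c$ is low},\end{cases}
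\qquad
A_c(v)=\sum_{i\in\mathcal I_c}v^{a+j_c-\eta_c-i}.
$$
All exponents in $A_c$ are positive, and in a low class they are at least $\kappa$, since $a\ge3\kappa$. Take the centered tuple
$$
\Phi_k=1+u^2v^\kappa+\sum_{c\,:\,k_c=k}u^{L+4c}A_c(v).
$$
All exponents of $u$ are even. Since $4<j_c<2L$, the only way to write $j_c$ as a sum of two of them is $(L+4c)+0$ for a high class and $(L+4c)+2$ for a low class. Fix $c$, and write $\ell=a+j_c$ and $\eta=\eta_c$. The equation of \eqref{row} with $j=j_c$ says that
$$
h=\sum_{i\in\mathcal I_c}p_{k_c,i}\,v_1^i\big(v_2^{\ell-\eta-i}v_3^\eta+v_2^\eta v_3^{\ell-\eta-i}\big)\in V_b .
$$
Here $r=\ell-b$ satisfies $r\ge0$ and $2r+2\le\kappa\le b$, so \eqref{divide} applies. In a high class $v_1^\kappa$ divides $h$, and hence $v_1^b$ divides $h$. In a low class $v_2^\kappa$ and $v_3^\kappa$ divide $h$, hence so does $v_2^bv_3^b$, and $h=0$ because $\ell<2b$. In both cases $v_1^b\mid h$.

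Substituting $v_3=-v_2-v_1$ shows that $v_2^\lambda v_3^\eta+v_2^\eta v_3^\lambda$ does not vanish at $v_1=0$ when $\lambda+\eta$ is even. When $\lambda+\eta$ is odd it has a simple zero there, with derivative $\pm(\lambda-\eta)v_2^{\lambda+\eta-1}$. The parity of $\ell-i$ is constant on $\mathcal I_c$. So the forms that multiply the $p_{k_c,i}$ vanish at $v_1=0$ to the orders $i$, or else all to the orders $i+1$. These orders are distinct and less than $b$. Hence $v_1^b\mid h$ forces all unknowns in class $c$ to vanish.

\subsection*{Proof of Lemma~\ref{regular} (Corner)}
Take $\Phi_k=1+\epsilon\sum_{\alpha+\beta\ge2}h^k_{\alpha,\beta}u^\alpha v^\beta$. Up to $\mathcal O(\epsilon^2)$, the coefficients of $c_k$, $c_k'$ and $c_k''$ in equation $j$ of \eqref{corner} are
$$
2\epsilon\,h^k_{j,j+\delta},\qquad (j+1)\epsilon\,h^k_{j+1,j+\delta},\qquad (j+\delta+1)\epsilon\,h^k_{j,j+\delta+1}.
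$$
The $9K^2$ parameters that occur here are distinct, and the numerical factors are nonzero. We can choose the parameters so that the matrix of the system is $\epsilon I+\mathcal O(\epsilon^2)$, which is invertible for small $\epsilon\ne0$. \qed

\subsection*{Proof of Lemma~\ref{variance}}
Expand $A_M(\psi)$ as a polynomial in the noise variables. It is multilinear, because the three pixels are distinct. Pixels at which two different copies are nonzero are more than $2n$ apart. The constant term is therefore an average of $p$ independent, identically distributed and uniformly bounded variables, one for each copy, and its variance is $\mathcal O(1/p)$. Its mean is a Riemann sum for $\iint\psi s_f$, averaged over $\phi$, with $\mathcal O(n^4)$ terms of size $\mathcal O(n^{-6})$ left out. The other terms of the expansion have mean zero, which proves the first assertion.

Given the angles, distinct multilinear monomials in the noise are orthogonal. For $q=1,2,3$ there are $\mathcal O(m^2n^{2q-2})$ monomials of degree $q$. Each has variance $\sigma^{2q}$ and a coefficient of size $\mathcal O\big(n^{2(3-q)}/(pn^6)\big)$. Their total contribution to the variance is
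$$
\mathcal O\Big(\frac{m^2n^{2q-2}\sigma^{2q}}{p^2n^{4q}}\Big)
=\mathcal O\Big(\frac{\tau^{2q}}{\gamma p}\Big).
$$
Summing over $q$ proves the second assertion. \qed

\end{document}
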